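# Optimal controller order of discounted-cost LQG systems with a prescribed pole region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bijl and Schön found the best constant controller and observer gains for a continuous-time linear-quadratic-Gaussian (LQG) system with discounted cost. These gains need not stabilize the system. This paper minimizes the same cost over linear time-invariant controllers of every order, subject to all closed-loop poles lying in a prescribed region. The region may be any closed, symmetric, hyperbolically convex subset of the half-plane in which the cost converges, such as a smaller half-plane, a disc or a sector. We assume that it contains the uncontrollable and unobservable modes, and that both Riccati equations have stabilizing solutions. When the unconstrained optimal cost is not attainable, we determine the least order of a controller that comes within $\varepsilon$ of it, up to an additive constant independent of $\varepsilon$. This order grows logarithmically in $1/\varepsilon$. Each offending pole enters the formula through its location, its number of Jordan blocks and the size of its smallest block. The result allows any number of inputs and outputs, and it also holds for the non-discounted cost rate.

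**Key words:** Linear systems, LQG, discounted cost, pole constraints, controller order, rational approximation.

## 1 Introduction

The plant studied in this paper is
$$\dot x=Ax+Bu+v,\qquad y=Cx+Du+w,\tag{1}$$
with state $x\in\mathbb R^n$. The Gaussian white noises $v$ and $w$ have intensities $V\ge0$ and $W>0$. The Gaussian initial state has mean $\mu_0$ and second moment $\Sigma_0$. The two noises and the initial state are independent. For weights $Q\ge0$ and $R>0$ and a discount exponent $\alpha<0$, the cost is
$$J=\lim_{T\to\infty}J(T),\qquad J(T)=\mathbb E\int_0^Te^{2\alpha t}\left(x^TQx+u^TRu\right)dt.\tag{2}$$

By a *controller of order $N$* we mean a real linear time-invariant system
$$\dot\xi=A_c\xi+B_c(y-Du),\qquad u=C_c\xi,\tag{3}$$
with a deterministic initial state $\xi_0\in\mathbb R^N$. There is no feedthrough term, since it would pass white noise to $u$. The closed-loop poles are the eigenvalues of
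$$\tilde A=\begin{bmatrix}A&BC_c\\ B_cC&A_c\end{bmatrix}.$$

Bijl and Schön [2] derived the best observer-based controller with constant gains, together with its cost $J_\alpha$. Its closed-loop poles are only guaranteed to lie in
$$\mathbb H=\{s\in\mathbb C:\operatorname{Re}s<-\alpha\},$$
which reaches into the right half-plane. Taking $\alpha>0$ instead makes the cost infinite. Their theorem therefore cannot guarantee a finite cost and stability at the same time.

We extend that theorem by prescribing a region $\Omega\subseteq\mathbb H$ for the poles, separately from the discount. The region must be closed in $\mathbb H$, symmetric and hyperbolically convex, and must contain the uncontrollable and unobservable modes. We also assume that the Riccati equations of [2] have stabilizing solutions. The choice $\Omega=\mathbb H$ gives back the theorem of [2].

For a general $\Omega$, either the cost $J_\alpha$ is still attained, or it is approached only by controllers of growing order. In the second case we find the least order needed for $J\le J_\alpha+\varepsilon$, up to a bounded number of states, and we construct controllers of that order.

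## 2 Related work

Anderson and Moore [1] connected exponential weighting with a prescribed degree of stability when the state is known. The output-feedback problem was treated in [2]. The last step of the proof there appeals to convexity in the gains. We avoid that step, since LQG costs are in general nonconvex in the controller parameters; see [16] for the present state of that subject.

It is known that discounted optimal controllers can be destabilizing [12]. For deterministic discrete-time systems, de Brusse et al. [7] recently designed stabilizing, near-optimal static state feedbacks through linear matrix inequalities and policy iteration. For non-discounted costs, the methods of [6,9,15] impose a pole region on a controller of fixed order. Saberi et al. [13] and Camart et al. [5] describe how far the poles can be moved while remaining exactly $H_2$-optimal. The attainability criterion in Theorem 5(a) below is a statement of that kind.

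Our proof uses the Youla parametrization [17] to pass to a problem of rational approximation. Approximating the Youla parameter with preassigned poles is a standard design method [4], and the convergence of the cost to $J_\alpha$ already follows from the density results behind it. For scalar functions with preassigned poles, it is classical that the error is governed by a Blaschke product [14], and we build on this idea. More recently, Fisher et al. [8] gave upper bounds for approximation by simple poles, and Li et al. [11] studied rate-optimal pole selection in system identification.

To our knowledge, the number of states that a pole constraint costs has not been determined before. It requires a lower bound that is uniform over all pole locations, and a matching construction for matrix-valued functions in which states are counted by McMillan degree. Applying the scalar theory entry by entry can overspend by a constant factor. The construction in Step 5 below avoids this by sharing one scalar filter among all channels.

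## 3 Brief summary of known theorems

For a square matrix such as $A$ we write $A_\alpha=A+\alpha I$. The degree of a rational matrix is its McMillan degree. For a strictly proper rational matrix $G$ without poles on the line $\partial\mathbb H$, we put
$$\|G\|^2=\frac1{2\pi}\int_{\partial\mathbb H}\operatorname{tr}\left(G(s)^*G(s)\right)|ds|.$$
The first theorem gives the cost of a fixed closed loop.

**Theorem 1.** *Let $\dot{\tilde x}=\tilde A\tilde x+\tilde v$, where $\tilde v$ is white noise of intensity $\tilde V$ and the independent initial state has second moment $\tilde\Sigma_0$. Let $\tilde A_\alpha$ be Hurwitz, and let $\tilde X$ solve $\tilde A_\alpha^T\tilde X+\tilde X\tilde A_\alpha+\tilde Q=0$. For $\alpha<0$,*
$$\mathbb E\int_0^\infty e^{2\alpha t}\tilde x^T\tilde Q\tilde x\,dt=\operatorname{tr}\left(\tilde X\Big(\tilde\Sigma_0-\frac{\tilde V}{2\alpha}\Big)\right).$$
*For $\alpha=0$, the cost rate $\mathbb E[\tilde x^T\tilde Q\tilde x]$ tends to $\operatorname{tr}(\tilde X\tilde V)$.*

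**Proof.** See [3, Theorems 2 and 3]. ∎

Next, put $V_\alpha=V-2\alpha(\Sigma_0-\mu_0\mu_0^T)$ and consider
$$\begin{aligned}A_\alpha^TX_\alpha+X_\alpha A_\alpha+Q-F_\alpha^TRF_\alpha&=0,& F_\alpha&=R^{-1}B^TX_\alpha,\\ A_\alpha E_\alpha+E_\alpha A_\alpha^T+V_\alpha-K_\alpha WK_\alpha^T&=0,& K_\alpha&=E_\alpha C^TW^{-1}.\end{aligned}\tag{4}$$
We call symmetric solutions of (4) *stabilizing* if the eigenvalues of $A-BF_\alpha$ and $A-K_\alpha C$ lie in $\mathbb H$. Their existence is used implicitly in [2]. They exist, for instance, when $(A_\alpha,B)$ and $(A_\alpha,V_\alpha)$ are stabilizable and $(A_\alpha,C)$ and $(A_\alpha,Q)$ are detectable.

**Theorem 2.** *Let $\alpha<0$ and let (4) have stabilizing solutions. Among observer-based controllers with constant gains, initial estimate $\mu_0$ and closed-loop poles in $\mathbb H$, the cost is minimized by*
$$A_c=A-BF_\alpha-K_\alpha C,\quad B_c=K_\alpha,\quad C_c=-F_\alpha,\quad \xi_0=\mu_0.\tag{5}$$
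*The minimum is*
$$J_\alpha=\frac1{-2\alpha}\operatorname{tr}\left(X_\alpha V+E_\alpha F_\alpha^TRF_\alpha\right)+\operatorname{tr}(X_\alpha\Sigma_0).$$

**Proof.** This is [2, Theorem 5]. Step 1 below proves it independently. ∎

We also need two facts about rational matrices.

**Theorem 3.** *A real strictly proper rational matrix can be written as $\sum_l\varphi_lS_lS_l'$. Here $S_l$ is the $l$th column of a real unimodular polynomial matrix $S$, $S_l'$ is the $l$th row of another such matrix $S'$, and the $\varphi_l$ are real rational scalars. At any $\lambda\in\mathbb C$, the pole orders of $\varphi_1,\varphi_2,\dots$ are nonincreasing. The positive orders are the sizes of the Jordan blocks at $\lambda$ in a minimal realization.*

**Proof.** This is the Smith–McMillan form; see [10, Chapter 6]. ∎

For points $p_1,\dots,p_M\in\mathbb H$, the associated *Blaschke product* is
$$b(s)=\prod_{j=1}^M\frac{s-p_j}{s+\bar p_j+2\alpha}.\tag{6}$$
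It has modulus one on $\partial\mathbb H$.

**Theorem 4.** *Let $Y=C_Y(sI-A_Y)^{-1}B_Y$ be a real minimal realization, where $A_Y$ has eigenvalues $p_1,\dots,p_M\in\mathbb H$. There is a square proper rational matrix $\Psi$ such that $\Psi$ and $\Psi Y$ have no poles in the closure of $\mathbb H$, $\Psi$ is unitary on $\partial\mathbb H$ and contractive in $\mathbb H$, and $\det\Psi=b$.*

**Proof.** This is the coprime factorization with inner denominator [17, Chapter 13]. Let $P>0$ solve $(A_Y+\alpha I)^TP+P(A_Y+\alpha I)+C_Y^TC_Y=0$, and set
$$A'=A_Y+P^{-1}C_Y^TC_Y=-2\alpha I-P^{-1}A_Y^TP,\qquad \Psi=I+C_Y(sI-A')^{-1}P^{-1}C_Y^T.$$
Then $\Psi Y=C_Y(sI-A')^{-1}B_Y$ and $\det\Psi=\det(sI-A_Y)/\det(sI-A')=b$. On $\partial\mathbb H$, both $\Psi^*$ and $\Psi^{-1}$ equal $I-C_Y(sI-A_Y)^{-1}P^{-1}C_Y^T$. The maximum principle gives contractivity in $\mathbb H$. ∎

## 4 Optimizing the discounted cost within a pole region

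A *pole region* is a nonempty set $\Omega\subseteq\mathbb H$ that is closed in $\mathbb H$, symmetric about the real axis and hyperbolically convex. The last condition means that $\Omega$ contains, with any two of its points, the arc in $\mathbb H$ that joins them along a circle or line perpendicular to $\partial\mathbb H$. In particular, $\Omega$ contains a real point.

No point of such an arc lies to the right of its chord. Hence the condition holds for every convex set that is invariant under translation to the left. This covers damping sectors, horizontal half-strips and the half-planes $\operatorname{Re}s\le-\gamma$ with $\gamma>\alpha$. It also holds for closed discs in $\mathbb H$, and it is preserved by intersection.

An *$\Omega$-controller* is a controller whose closed-loop poles all lie in $\Omega$. We write $N(\varepsilon)$ for the least order of an $\Omega$-controller with $J\le J_\alpha+\varepsilon$.

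We treat the initial state of a controller as an extra input column, and put
$$\bar B_c=\begin{bmatrix}B_c&\xi_0\end{bmatrix},\qquad \bar K_\alpha=\begin{bmatrix}K_\alpha&\mu_0\end{bmatrix},\qquad \bar C=\begin{bmatrix}C\\0\end{bmatrix},$$
so that $\bar B_c\bar C=B_cC$. The *reduced optimal controller* is obtained from (5) by passing to a minimal realization of $(A_c,\bar B_c,C_c)$. Let $\tilde A_*$ be its closed-loop matrix. Its eigenvalues are among those of $A-BF_\alpha$ and $A-K_\alpha C$, so they lie in $\mathbb H$.

The distinct eigenvalues $\lambda_1,\dots,\lambda_k$ of $\tilde A_*$ outside $\Omega$ are the *critical poles*. Let $r_i$ be the number of Jordan blocks of $\tilde A_*$ at $\lambda_i$, and let $d_i$ be the size of the **smallest** of these blocks. Finally, for $p\in\Omega$ and $\rho\in\mathbb R^k$, define
$$g_i(p)=\log\left|\frac{p+\bar\lambda_i+2\alpha}{p-\lambda_i}\right|>0,$$
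$$\Lambda(\rho)=\max\Big\{\sum_i\omega_i\rho_i:\ \omega\ge0,\ \ \sum_i\omega_ig_i(p)\le1\ \text{ for all }p\in\Omega\Big\}.\tag{7}$$
The feasible set in (7) is compact, so $\Lambda$ is monotone, positively homogeneous and Lipschitz.

**Theorem 5.** *Consider system (1) with $\alpha<0$, and let (4) have stabilizing solutions. Let $\Omega$ be a pole region that contains the uncontrollable modes of $(A,B)$ and the unobservable modes of $(A,C)$.*

*(a) Every $\Omega$-controller has $J\ge J_\alpha$. Equality is attainable if and only if there are no critical poles, and then the reduced optimal controller attains it.*

*(b) If there are critical poles, then $N(\varepsilon)$ is finite for every $\varepsilon>0$, and as $\varepsilon\to0$,*
$$N(\varepsilon)=\Lambda\big(\rho(\varepsilon)\big)+O(1),\qquad \rho_i(\varepsilon)=\frac{r_i}2\log\frac1\varepsilon+(d_i-1)\log\log\frac1\varepsilon.\tag{8}$$

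The condition on the modes is necessary for any $\Omega$-controller to exist.

**Proof.** Steps 1 and 2 reduce the problem to rational approximation by standard arguments. Step 3 estimates Blaschke products, Step 4 proves the lower bound, and Steps 5 and 6 prove the upper bound.

Constants in $O(\cdot)$ and $\asymp$ may depend on the data of (1) and (2) and on $\Omega$. They never depend on the controller, on its order or on the accuracy.

*Step 1: the excess cost.* For a controller and matrices $F$ and $K$ of the sizes of $F_\alpha$ and $\bar K_\alpha$, define
$$Y_{F,K}(s)=\begin{bmatrix}F&C_c\end{bmatrix}(sI-\tilde A)^{-1}\begin{bmatrix}K\\ \bar B_c\end{bmatrix}.\tag{9}$$
This is the transfer matrix from $\nu$ to $Fx+u$ in the loop
$$\dot x=Ax+Bu+K\nu,\qquad u=C_c(sI-A_c)^{-1}\bar B_c(\bar Cx+\nu).$$
It is therefore unchanged when the controller is replaced by a minimal realization.

We claim that every controller with closed-loop poles in $\mathbb H$ satisfies
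$$J=J_\alpha+\big\|R^{1/2}\,Y_{F_\alpha,\bar K_\alpha}\bar W^{1/2}\big\|^2,\qquad \bar W=\operatorname{diag}\Big(\frac W{-2\alpha},1\Big).\tag{10}$$
Put
$$\tilde F=\begin{bmatrix}F_\alpha&C_c\end{bmatrix},\quad \tilde K=\begin{bmatrix}K_\alpha\\B_c\end{bmatrix},\quad \tilde\mu=\begin{bmatrix}\mu_0\\ \xi_0\end{bmatrix},\quad \hat V=\operatorname{diag}(V_\alpha,B_cWB_c^T).$$
Theorem 1 with $\tilde Q=\operatorname{diag}(Q,C_c^TRC_c)$ gives $J=\operatorname{tr}\big(\tilde X(\tilde\mu\tilde\mu^T-\hat V/(2\alpha))\big)$. By the first Riccati equation, $\tilde X=\operatorname{diag}(X_\alpha,0)+Z$, where
$$\tilde A_\alpha^TZ+Z\tilde A_\alpha+\tilde F^TR\tilde F=0.$$
By the second, with $\tilde E=\operatorname{diag}(E_\alpha,0)$,
$$\hat V=\tilde KW\tilde K^T-\tilde A_\alpha\tilde E-\tilde E\tilde A_\alpha^T.$$
Hence $\operatorname{tr}(Z\hat V)=\operatorname{tr}(Z\tilde KW\tilde K^T)+\operatorname{tr}(E_\alpha F_\alpha^TRF_\alpha)$, and so
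$$J=J_\alpha+\operatorname{tr}\Big(Z\Big(\frac{\tilde KW\tilde K^T}{-2\alpha}+\tilde\mu\tilde\mu^T\Big)\Big).$$
Parseval's identity turns this into (10).

For controller (5), the subspace $\{\xi=x\}$ is invariant under $\tilde A$. It contains the range of the input matrix of $Y_{F_\alpha,\bar K_\alpha}$ and lies in the kernel of the output matrix. Thus $Y_{F_\alpha,\bar K_\alpha}=0$, both for (5) and for the reduced optimal controller.

*Step 2: the Youla parameter.* By the assumption on the modes, we can fix real $F_\Omega$ and $K_\Omega$ such that $A-BF_\Omega$ and $A-K_\Omega\bar C$ have their eigenvalues in $\Omega$. Call $Y=Y_{F_\Omega,K_\Omega}$ the *parameter* of a controller, and let $Y_*$ be the parameter of the reduced optimal controller. Call a rational matrix *admissible* if it has the size of $Y_*$, is real and strictly proper, and has all its poles in $\Omega$. We prove three facts.

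1. Every $\Omega$-controller satisfies $J-J_\alpha\asymp\|Y-Y_*\|^2$.
2. The parameter of an $\Omega$-controller of order $N$ is admissible and has degree at most $N+n$. Every admissible $Y$ of degree $M$ is the parameter of an $\Omega$-controller of order $M+n$.
3. The poles of $Y_*$ outside $\Omega$ are the critical poles. Write $Y_*=\sum_l\varphi_lS_lS_l'$ as in Theorem 3. Then exactly $\varphi_1,\dots,\varphi_{r_i}$ have a pole at $\lambda_i$. Their pole orders lie between $d_i$ and $2n$, and that of $\varphi_{r_i}$ equals $d_i$.

For Fact 1, put $\Phi_1=(sI-A+BF_\Omega)^{-1}$, $\Phi_2=(sI-A+K_\Omega\bar C)^{-1}$ and
$$U_1=I+(F_\alpha-F_\Omega)\Phi_1B,\qquad U_2=I+\bar C\Phi_2(\bar K_\alpha-K_\Omega).$$
With $G=(sI-\tilde A)^{-1}$, the first block row of $(sI-\tilde A)G=I$ can be written as
$$\begin{bmatrix}I&0\end{bmatrix}G=\Phi_1\left(\begin{bmatrix}I&0\end{bmatrix}+B\begin{bmatrix}F_\Omega&C_c\end{bmatrix}G\right).$$
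This identity and its counterpart for the first block column of $G(sI-\tilde A)=I$ give
$$Y_{F_\alpha,\bar K_\alpha}=U_1Y_{F_\Omega,\bar K_\alpha}+(F_\alpha-F_\Omega)\Phi_1\bar K_\alpha,\qquad Y_{F_\Omega,\bar K_\alpha}=YU_2+F_\Omega\Phi_2(\bar K_\alpha-K_\Omega).$$
So $Y_{F_\alpha,\bar K_\alpha}-U_1YU_2$ is the same for all controllers. Evaluating it at the reduced optimal controller yields
$$Y_{F_\alpha,\bar K_\alpha}=U_1(Y-Y_*)U_2.$$
The inverses of $U_1$ and $U_2$ are proper, with state matrices $A-BF_\alpha$ and $A-K_\alpha C$. Hence $U_1^{\pm1}$ and $U_2^{\pm1}$ are bounded on $\partial\mathbb H$, and Fact 1 follows from (10).

The first half of Fact 2 is clear from (9). For the second half, take a minimal realization $(A_Y,B_Y,C_Y)$ of $Y$ and use the controller
$$A_c=\begin{bmatrix}A-BF_\Omega-K_\Omega\bar C&BC_Y\\-B_Y\bar C&A_Y\end{bmatrix},\quad \bar B_c=\begin{bmatrix}K_\Omega\\B_Y\end{bmatrix},\quad C_c=\begin{bmatrix}-F_\Omega&C_Y\end{bmatrix}.\tag{11}$$
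Write its state as $(\hat x,\chi)$ and put $e=\hat x-x$. The realization (9) of its parameter becomes
$$\begin{aligned}\dot x&=(A-BF_\Omega)x+BC_Y\chi-BF_\Omega e+K_\Omega\nu,\\ \dot\chi&=A_Y\chi-B_Y\bar Ce+B_Y\nu,\\ \dot e&=(A-K_\Omega\bar C)e,\end{aligned}$$
with output $C_Y\chi-F_\Omega e$. This block triangular system has its eigenvalues in $\Omega$ and transfer matrix $Y$.

For Fact 3, apply the Hautus test at a point $\lambda\notin\Omega$ to the realization (9) of $Y_*$. Suppose that $\tilde A_*(x,\xi)=\lambda(x,\xi)$ and $F_\Omega x+C_c\xi=0$. Then $(A-BF_\Omega)x=\lambda x$, so $x=0$. It follows that $A_c\xi=\lambda\xi$ and $C_c\xi=0$, so $\xi=0$ by minimality. The dual argument, with $A-K_\Omega\bar C$ and $\bar B_c$, gives controllability at $\lambda$.

A minimal realization of $Y_*$ therefore has the same Jordan blocks outside $\Omega$ as $\tilde A_*$, which has size at most $2n$. Theorem 3 now gives Fact 3.

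Part (a) follows. Indeed, $J=J_\alpha$ holds exactly when $Y=Y_*$, and $Y_*$ is not admissible if $k\ge1$. From now on we assume $k\ge1$.

*Step 3: derivatives of Blaschke products.* For a function $f$ analytic at $\lambda_i$, write
$$[f]_{i,d}=\max_{0\le l<d}|f^{(l)}(\lambda_i)|.$$
Let $b$ be given by (6) with all $p_j\in\Omega$. Put $\tau_i=\sum_jg_i(p_j)$, so that $|b(\lambda_i)|=e^{-\tau_i}$. We claim that for each fixed $d\ge1$,
$$[b]_{i,d}\asymp(1+\tau_i)^{d-1}e^{-\tau_i},\tag{12}$$
uniformly in $M$ and in the points $p_j$.

Use the coordinate $z=(s-\lambda_i)/(s+\bar\lambda_i+2\alpha)$, which maps $\mathbb H$ onto the unit disc. This changes $[b]_{i,d}$ by bounded factors only.

The further map $z\mapsto2z/(1+|z|^2)$ leads to the Klein model of the disc, in which hyperbolic arcs are straight segments. It sends the image of $\Omega$ to a convex set that avoids a neighbourhood of $0$. Separating this set from $0$, we obtain $\eta>0$ and a complex $\vartheta$ with $|\vartheta|=1$ such that
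$$\operatorname{Re}\big(\vartheta z(p)\big)\ge\eta\quad\text{for all }p\in\Omega.$$
With $a_j=z(p_j)$ we have $\eta\le|a_j|<1$ and $\tau_i=-\sum_j\log|a_j|$. Near $z=0$,
$$\frac b{b(\lambda_i)}=\prod_j\frac{1-z/a_j}{1-\bar a_jz}=\exp\Big(-\sum_{l\ge1}\frac{\beta_lz^l}l\Big),\qquad \beta_l=\sum_j\frac{1-|a_j|^{2l}}{a_j^l}.$$
For $0<a<1$ we have $1-a^{2l}\le-2l\log a$ and $a^{-2}-1\ge-2\log a$. Therefore
$$|\beta_l|\le2l\eta^{-l}\tau_i,\qquad |\beta_1|\ge\operatorname{Re}(\vartheta\bar\beta_1)=\sum_j\operatorname{Re}(\vartheta a_j)\left(|a_j|^{-2}-1\right)\ge2\eta\tau_i.$$
For $l\ge1$, the coefficient of $z^l$ in the exponential is $(-\beta_1)^l/l!$ plus a fixed polynomial in $\beta_1,\dots,\beta_l$ of degree less than $l$. This gives the upper bound in (12). Taking $l=d-1$ gives the lower bound when $\tau_i$ exceeds a fixed constant. For smaller $\tau_i$, and for $d=1$, the lower bound follows from $[b]_{i,d}\ge e^{-\tau_i}$.

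*Step 4: the lower bound.* Let $\varepsilon$ be small, and take an $\Omega$-controller of order $N$ with $J\le J_\alpha+\varepsilon$. Its parameter $Y$ has degree $M\le N+n$ and satisfies $\|Y-Y_*\|=O(\sqrt\varepsilon)$. Let $\Psi$ and $b$ be as in Theorem 4.

Let $\Pi$ be the sum of the principal parts of $\Psi(Y_*-Y)$ at its poles in $\mathbb H$. These are also the principal parts of $\Psi Y_*$. Strictly proper rational functions with poles on opposite sides of $\partial\mathbb H$ are orthogonal, so
$$\|\Pi\|\le\|\Psi(Y_*-Y)\|=\|Y_*-Y\|=O(\sqrt\varepsilon).$$
The poles of $\Pi$ are among those of $Y_*$ and have order at most $2n$. Thus $\Pi$ lies in a fixed finite-dimensional space, and all its partial fraction coefficients are $O(\sqrt\varepsilon)$.

Multiply $\Psi Y_*$ on the right by the fixed polynomial matrix $(S')^{-1}$. For $l\le r_i$, the $l$th column of the product is $\varphi_l\Psi S_l$, and its principal part at $\lambda_i$ has coefficients $O(\sqrt\varepsilon)$. Since $\varphi_l$ is a fixed function with a pole of order at least $d_i$, we get
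$$[\Psi S_l]_{i,d_i}=O(\sqrt\varepsilon),\qquad l=1,\dots,r_i.$$
For the other columns of $\Psi S$, contractivity and Cauchy's estimates give $[\Psi S_l]_{i,d_i}=O(1)$. Now $\det(\Psi S)=b\det S$, where $\det S$ is a nonzero constant. Differentiating this determinant column by column yields
$$[b]_{i,d_i}=O(\varepsilon^{r_i/2}).$$
By (12), this means that
$$\tau_i\ge\frac{r_i}2\log\frac1\varepsilon+(d_i-1)\log(1+\tau_i)-O(1).$$
In particular $\tau_i\ge\frac12\log(1/\varepsilon)-O(1)$. Inserting this on the right gives $\tau_i\ge\rho_i(\varepsilon)-O(1)$.

For every $\omega$ that is feasible in (7), we have $\sum_i\omega_i\tau_i=\sum_j\sum_i\omega_ig_i(p_j)\le M$. Hence
$$N+n\ge M\ge\Lambda(\tau)\ge\Lambda\big(\rho(\varepsilon)\big)-O(1).$$

*Step 5: approximation through one scalar filter.* Let $0<\delta\le1$. Suppose that $b$ is a real Blaschke product of degree $M$, with zeros in $\Omega$, such that for all $i$,
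$$[b]_{i,d_i}=O(\delta^{r_i}),\qquad [b]_{i,2nr_i}=O(\delta^{r_i-1}).\tag{13}$$
We construct an admissible $Y$ of degree at most $M+O(1)$ with $\|Y-Y_*\|=O(\delta)$.

Write $\operatorname{pp}_i$ for the principal part at $\lambda_i$. All principal parts below have bounded order, so a bound on their coefficients is equivalent to a bound on their norm. For each $i$, put $r=r_i$ and $\zeta=(s-\lambda_i)^{2n}$, and define a column and a row by
$$f_i=\sum_{j=1}^r\delta^{j-1}\zeta^{r-j}S_j,\qquad h_i=\sum_{l=1}^r\delta^{1-l}\zeta^{l-r}\varphi_lS_l'.$$
Their product is
$$f_ih_i=\sum_{j,l=1}^r\Big(\frac\delta\zeta\Big)^{j-l}\varphi_lS_jS_l'.$$
By Fact 3, the terms with $j<l$ are analytic at $\lambda_i$, and the terms with $j=l$ together have the same principal part as $Y_*$. Each term with $j>l$ is a fixed function times a positive power of $\delta$. Hence
$$\|\operatorname{pp}_i(Y_*-f_ih_i)\|=O(\delta).\tag{14}$$

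Next we combine these local factors into global ones. Define the row
$$h=\sum_{i=1}^k\operatorname{pp}_i(bh_i).$$
The term $l=r$ of $h_i$ has a pole of order $d_i$ at $\lambda_i$, so it contributes $O(\delta^{1-r}[b]_{i,d_i})$. A term with $l<r$ has a pole of order at most $2nr$, so it contributes $O(\delta^{2-r}[b]_{i,2nr})$. By (13), $\|h\|=O(\delta)$.

Fix a real point $p_0\in\Omega$ and put $m=2n\sum_ir_i$. By Hermite interpolation there is a unique column $f$ such that $(s-p_0)^mf$ is a polynomial of degree less than $m$ and $f-f_i$ vanishes to order at least $2nr_i$ at each $\lambda_i$. The coefficients of the $f_i$ are bounded for $\delta\le1$, so $f=O(1)$ uniformly on $\partial\mathbb H$.

Now set
$$\Delta=f\,\frac1b\,h,\qquad Y=Y_*-\Delta-\sum_{i=1}^k\operatorname{pp}_i(Y_*-\Delta).\tag{15}$$
Since $|b|=1$ on $\partial\mathbb H$, we have $\|\Delta\|=O(\delta)$. Since $b(\lambda_i)\ne0$, the row $h/b-h_i$ is analytic at $\lambda_i$. The product $(f-f_i)h_i$ is analytic there as well, because $h_i$ has a pole of order at most $2nr_i$. Thus $\operatorname{pp}_i\Delta=\operatorname{pp}_i(f_ih_i)$, and (14) gives $\|Y-Y_*\|=O(\delta)$.

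The function $Y$ is strictly proper and has no pole at any $\lambda_i$. Its poles are among the remaining poles of $Y_*$, the zeros of $b$ and the point $p_0$, all of which lie in $\Omega$. It is real, because $b$, $S$, $S'$ and the $\varphi_l$ are real, so that conjugate critical poles carry conjugate data. Hence $Y$ is admissible.

Finally, $\Delta$ is the series connection of a row of degree at most $m$, a scalar of degree $M$ and a column of degree at most $m$. The other terms of $Y$ in (15) have bounded degree. So $\deg Y\le M+O(1)$.

*Step 6: choosing the poles.* Let $\varepsilon$ be small. Write $\rho=\rho(\varepsilon)$ and $g=(g_1,\dots,g_k)$. The set $\Gamma=g(\Omega)\cup\{0\}$ is compact, because $g$ is continuous on $\Omega$ and tends to $0$ as $p$ leaves every compact subset of $\mathbb H$.

We claim that $\rho/\Lambda(\rho)$ belongs to the closed convex set $\operatorname{conv}\Gamma-\mathbb R_{\ge0}^k$. If not, some nonzero $\omega\ge0$ separates the two strictly. After scaling $\omega$, this reads
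$$\omega^T\rho/\Lambda(\rho)>\sup_{p\in\Omega}\omega^Tg(p)=1,$$
which contradicts (7).

By Carathéodory's theorem there are therefore points $q_1,\dots,q_{k+1}\in\Omega$ and numbers $\theta_j\ge0$ with
$$\sum_j\theta_j\le\Lambda(\rho),\qquad \sum_j\theta_jg_i(q_j)\ge\rho_i\quad\text{for all }i.$$
As zeros of $b$, take $\lceil\theta_j/2\rceil$ copies of each pair $q_j,\bar q_j$. Then $b$ is real and has degree $M\le\Lambda(\rho)+2k+2$. If $\lambda_{i'}=\bar\lambda_i$, then $g_i(\bar q)=g_{i'}(q)$ and $\rho_{i'}=\rho_i$. Hence $\tau_i\ge(\rho_i+\rho_{i'})/2=\rho_i$.

The right-hand side of (12) is decreasing for large $\tau_i$. With $\delta=\sqrt\varepsilon$, it follows that
$$[b]_{i,d_i}=O(\delta^{r_i}),\qquad [b]_{i,2nr_i}=O\Big(\delta^{r_i}\log^{2nr_i}\frac1\delta\Big)=O(\delta^{r_i-1}).$$
So (13) holds. Step 5 and Facts 1 and 2 give an $\Omega$-controller of order at most $\Lambda(\rho(\varepsilon))+O(1)$ with $J\le J_\alpha+c\varepsilon$, for a fixed $c$. Replacing $\varepsilon$ by $\varepsilon/c$ changes $\Lambda(\rho(\varepsilon))$ by a bounded amount. Together with Step 4, this proves (8). ∎

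The same argument applies to ordinary LQG control with a pole constraint.

**Theorem 6.** *Let $\alpha=0$ and keep the other assumptions of Theorem 5. Replace $J$ by the cost rate $\lim_{T\to\infty}dJ(T)/dT$, replace $J_\alpha$ by $\operatorname{tr}(X_0V+E_0F_0^TRF_0)$, and define the critical poles with $\mu_0=0$. Then both conclusions of Theorem 5 hold.*

**Proof.** The initial states do not affect the cost rate, so we take $\bar B_c=B_c$, $\bar K_0=K_0$ and $\bar C=C$. By Theorem 1 the rate is $\operatorname{tr}(\tilde X\hat V)$. The computation of Step 1 then gives (10) with $\bar W=W$. Steps 2 to 6 do not use $\alpha<0$. ∎

These theorems also describe the best cost at a given order. Let $J^{(N)}$ be the infimum of $J$ over $\Omega$-controllers of order at most $N$. Suppose that $k\ge1$, and put $\kappa=\Lambda(r_1,\dots,r_k)$. Since $N(\varepsilon)\to\infty$, the gap $J^{(N)}-J_\alpha$ is positive for every $N$. In particular, retuning the two gains in (5) cannot close it. Inverting (8) gives
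$$\lim_{N\to\infty}\frac1N\log\big(J^{(N)}-J_\alpha\big)=-\frac2\kappa.$$
If all $d_i$ equal one, it gives the sharper statement $J^{(N)}-J_\alpha\asymp e^{-2N/\kappa}$ for large $N$.

The formula is explicit when $\Omega=\{\operatorname{Re}s\le-\gamma\}$ with $\gamma>\alpha$ and all critical poles are real. In that case
$$g_i(p)=\frac12\log\Big(1+\frac{4(\alpha+\lambda_i)(\alpha+\operatorname{Re}p)}{|p-\lambda_i|^2}\Big)$$
is largest at $p=-\gamma$ for every $i$. Only one of the constraints indexed by $p$ in (7) then matters, and
$$N(\varepsilon)=\max_i\frac{\rho_i(\varepsilon)}{\log\dfrac{\gamma-2\alpha-\lambda_i}{\gamma+\lambda_i}}+O(1).\tag{16}$$

As an example, take $n$ identical independent loops with $\alpha=-3$, $A=3I$, $B=C=Q=R=V=W=I$ and zero initial state. Then $F_\alpha=K_\alpha=I$. The closed loop of Theorem 2 is unstable, with $n$ Jordan blocks of size two at $\lambda=2$. For $\gamma=1$, formula (16) gives
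$$N(\varepsilon)=\frac{\frac n2\log\frac1\varepsilon+\log\log\frac1\varepsilon}{\log(5/3)}+O(1).$$

Now let $Q$ and $V$ be diagonal instead, with $2n$ distinct diagonal entries in $[1,4]$, the smallest being $1$. The critical poles become simple, and the largest is $2$. Thus
$$N(\varepsilon)=\frac{\log(1/\varepsilon)}{2\log(5/3)}+O(1),$$
and the leading term does not depend on $n$. Separate controllers for the $n$ loops would need the sum of their individual orders, whereas (16) involves only the maximum. So for $n\ge2$ and small $\varepsilon$, a controller of least order must couple the loops, although their dynamics, noises and costs are independent.

## 5 Conclusions and recommendations

Theorem 5 allows the discount exponent and the pole region of an LQG design to be chosen separately. Under its assumptions, the controller of [2], reduced to minimal order, remains optimal when its closed-loop poles lie in the region. Otherwise (8) gives the number of states needed for a given accuracy, up to an additive constant, and (11) and (15) give a controller of that order. All but a bounded number of its states belong to a single scalar filter.

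The comparison class throughout is that of time-invariant linear controllers, and a time-varying Kalman filter can achieve a cost below $J_\alpha$. The additive constant in (8) depends on the plant, and the example shows that it cannot remain bounded as critical poles merge. Making this dependence explicit would be useful for design. A pole constraint also does not bound transients or steady-state variance, so a further question is how (8) changes when such bounds are imposed.
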